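# Consistency of a Bigram Language Model With Respect to Beam Search Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that terminates with probability one can still yield an infinite sequence under beam search, a failure known as inconsistency. We ask whether this failure can be detected from the model's parameters. We prove that it cannot, even for bigram models with positive rational probabilities: consistency is undecidable at every fixed beam width $k\ge4$. The decoder itself supplies the necessary memory, in the score differences between its prefixes. For $k\ge5$ the result is robust. From any program we compute a bigram model such that, after almost any change of its probabilities by up to a prescribed factor, beam search terminates exactly when the program halts. In the other direction, consistency is decidable for $k\le3$ when no exact tie occurs. With fixed-point scores it is PSPACE-complete for $k\ge4$.

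## 1 Introduction

Beam search is a standard way to obtain a probable sequence from an autoregressive model (Sutskever et al., 2014). It need not terminate, however. Welleck et al. (2020) called a decoding algorithm *inconsistent* when it can run forever on a model that puts all of its mass on finite sequences. They constructed a recurrent model on which beam search is inconsistent, and found evidence of the same behavior in trained models. Self-terminating output layers remove the problem by changing the model (Welleck et al., 2020; Choi et al., 2023). For an unchanged model, the usual diagnostic is to decode up to a large length limit. In this paper, we ask whether any test can settle the matter.

Known undecidability results draw their power from an expressive model or from a modified decoder. Chen et al. (2018) proved that the consistency of a ReLU recurrent model itself is undecidable, using the simulation of Turing machines in the hidden state (Siegelmann and Sontag, 1995). Schuurmans et al. (2024) and Lewandowski et al. (2026) obtained universal computation from a bounded context window by having the decoder reread its output as a queue. We study ordinary beam search on a *bigram* model, which remembers one token. For such a model, the consistency of greedy decoding, top-$k$ sampling and nucleus sampling reduces to graph reachability.

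We show that beam search on a bigram model can simulate an arbitrary program. Although the scores in the beam stay within a bounded range of one another, their differences can store unbounded counters, and pruning can read and update those counters. Consistency is therefore undecidable already at width 4, one of the widths in the experiments of Welleck et al. No computable length limit separates long outputs from infinite ones.

This first construction uses exact relations among the probabilities, and one might expect a small perturbation to destroy it. Our main theorem shows that at width 5 and above no such relations are needed. There is an open set of bigram models, almost all of which run the given program without ever meeting a tie. The set can be made wide enough to allow every probability to change by any prescribed factor.

Finally, we identify two ways to recover decidability. Widths up to 3 admit a decision procedure in the absence of ties. Rounding the log-probabilities makes the problem decidable at every width, although it remains PSPACE-complete from width 4. We close with the cases that remain open.

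## 2 Background

We first fix the model and the decoder. Throughout, $V$ is a finite ordered vocabulary containing $\langle\text{bos}\rangle$ and $\langle\text{eos}\rangle$.

### 2.1 Bigram Language Models

**Definition 2.1 (Bigram model).** A bigram model is a table of positive numbers $p(v\mid u)$, for $u\ne\langle\text{eos}\rangle$ and $v\in V$, whose rows sum to one. It is *rational* if its entries are. The score of a prefix $y=(y_1,\dots,y_t)$ is
$$s(y)=\sum_{j=1}^t\log p(y_j\mid y_{j-1}),\qquad y_0=\langle\text{bos}\rangle .$$

A context acts only through its last token, which we take to be $\langle\text{bos}\rangle$. "Almost every model" refers to Lebesgue measure on the product of the row simplices. We write $\mathcal N_R(p)$ for the set of bigram models $p'$ with $|\log p'(v\mid u)-\log p(v\mid u)|\le R$ for all $u,v$.

**Remark 2.1.** A bigram model terminates with probability one, since the probability of $\langle\text{eos}\rangle$ is bounded below. Greedy decoding, top-$k$ sampling and nucleus sampling each induce a finite Markov chain. Such a chain terminates almost surely exactly when $\langle\text{eos}\rangle$ is reachable from every reachable token (see Du et al., 2023).

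### 2.2 Beam Search

We follow the definition of Welleck et al. (2020), make the tie-breaking explicit, and assume $|V|\ge k$.

**Definition 2.2 (Beam search).** Beam search with width $k$ starts from the empty prefix. At each step, the *candidates* are the one-token extensions of the prefixes in the beam that do not end in $\langle\text{eos}\rangle$. The $k$ highest-scoring candidates form the next beam. Equal scores are ordered by last token, earlier tokens first, and then arbitrarily. The search terminates once $k$ prefixes ending in $\langle\text{eos}\rangle$ have entered the beam.

**Definition 2.3 (Consistency).** Beam search is consistent with respect to a bigram model if it terminates on that model.

**Definition 2.4 (State and tie).** The *state* of a beam is the multiset of its pairs (last token, score), up to a common shift of the scores. It determines the next state. A step has a *tie* if a kept candidate and a discarded candidate have equal scores and different last tokens.

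**Lemma 2.1.** *The scores in a beam differ by at most $B=\max\log p-\min\log p$. For almost every model, no step has a tie.*

*Proof.* Let $s^*$ be the best score among the prefixes being extended. Every candidate scores at most $s^*+\max\log p$, and at least $k$ candidates score at least $s^*+\min\log p$. This gives the first claim.

Two prefixes with different last tokens use different multisets of bigrams. Their probabilities are then distinct monomials in the entries of $p$, and these agree only on a null set of models. There are countably many pairs of prefixes. ∎

## 3 Undecidability of Consistency

A *counter machine* is a finite program with two counters, both initially zero. It can increment a counter, test a counter for zero, decrement a nonzero counter, and halt. Whether a given counter machine halts is undecidable (Minsky, 1967). We reduce this problem to consistency. Complete proofs of the lemmas in this section are in Appendix A.

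**Computing with pruning.** We begin with a machine whose operations a beam can perform.

**Definition 3.1 (Ring machine).** A ring machine has $r\ge2$ real registers $(x_j)_{j\in\mathbb Z_r}$, a pointer $i\in\mathbb Z_r$, and instructions $1,\dots,n$. It starts at instruction 1 with $i=0$, and halts at instruction $n$. Each instruction $q<n$ has one of two forms.

- *Addition:* set $x_i\leftarrow x_i+a_q$ and go to $q'$.
- *Test with offset $d\ne0$:* go to $q'$ if $x_{i+d}-x_i>a_q$, and to $q''$ otherwise. In both cases set $i\leftarrow i+d$.

The *constants* of the machine are the numbers $a_q$ and the initial register values. The machine is *$D$-bounded* if its constants, and all differences $x_j-x_l$ throughout its run, have absolute value at most $D$. An *$\varepsilon$-perturbation* changes each constant by at most $\varepsilon$ and changes nothing else.

A test with $q'=q''$ simply moves the pointer.

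**Lemma 3.1 (Simulation).** *Let $P$ be a ring machine with $r=k-1$ registers whose constants are logarithms of positive rationals. There is an integer $\kappa\ge1$, computable from $P$ and independent of its constants, with the following property. Suppose that $R\ge0$ and $D\ge1$ are integers such that every $\kappa R$-perturbation of $P$ is $D$-bounded. Then one can compute a rational bigram model $p$ such that each $p'\in\mathcal N_R(p)$ determines a $\kappa R$-perturbation $P'$ of $P$, and:*

1. *beam search with width $k$ terminates on $p'$ if and only if $P'$ halts;*
2. *the models $p'$ for which the constants of $P'$ lie in a given null set form a null set.*

*Proof sketch.* All but one of the prefixes travel around a common cycle of tokens at equal spacing, and their scores hold the registers. The remaining prefix holds the current instruction. To perform a test, it lets its score fall so that it competes with a child of a register for the last place in the beam. To perform an addition, it produces a second child, which pushes a register out of the beam and takes its place on the cycle. All registers use the same cycle, so perturbing the cycle does not make them drift apart. ∎

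**Undecidability at width four.** We store each counter as a point on the orbit of an irrational rotation. A similar device is used for timed automata with irrational constants (Miller, 2000), and path weights serve as counters in undecidability proofs for weighted automata (Almagor et al., 2011).

**Theorem 3.2 (Undecidability).** *For every fixed $k\ge4$, it is undecidable whether beam search with width $k$ is consistent with respect to a given rational bigram model.*

*Proof.* We simulate a counter machine $M$ by a ring machine with $r=k-1\ge3$ registers, all initially zero. By recording the pointer in its instruction number, the machine can add a constant to any register and evaluate any condition $x_j-x_l>a$ with $j\ne l$.

For $j=1,2$, represent the counter value $n_j$ by
$$z_j=x_j-x_0=(n_j\log2)\bmod\log3\ \in[0,\log3).$$
To increment, add $\log2$, and then subtract $\log3$ unless $z_j<\log3$. To decrement, subtract $\log2$, and then add $\log3$ if $z_j<0$. Since $\log2/\log3$ is irrational, $n_j\ne0$ is equivalent to $z_j>0$.

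This machine is 2-bounded and halts exactly when $M$ does. Apply Lemma 3.1 with $R=0$. ∎

**Corollary 3.3.** *For $k\ge4$, there is no computable limit $L(p)$ such that beam search terminates within $L(p)$ steps on every rational bigram model $p$ on which it terminates.*

Indeed, decoding for $L(p)$ steps would decide consistency. For greedy decoding, by contrast, $L=|V|$ suffices.

**Robust undecidability.** The proof above is fragile in two ways. Its zero test detects an exact tie. It also needs different instructions to use exactly matching constants, whereas a perturbation changes each constant separately. We remove these two requirements in turn.

**Definition 3.2 (Window program).** A window program is a finite deterministic program with real variables $z_1,z_2,\delta$ and step sizes $\alpha,\beta$. It can add $\pm\alpha$ or $\pm\beta$ to a variable, branch on $z_j<0$, branch on $z_j>\delta$, and halt. Its five *parameters* are $\alpha$, $\beta$ and the three initial values. They are *admissible* if all lie in $[0,10]$ and $\alpha,\beta,\delta>0$.

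**Lemma 3.4.** *From a counter machine $M$ one can compute a window program $\Pi_M$ such that, for all admissible parameters:*

1. *the variables stay in $[-10,20]$;*
2. *if $\Pi_M$ halts, then $M$ halts;*
3. *if $M$ halts and the parameters are linearly independent over $\mathbb Q$, then $\Pi_M$ halts.*

*Proof sketch.* A counter is declared zero when its point lies in the window $[0,\delta]$. A false zero is noticed as soon as it arises, because it directly follows an increment. The program then narrows the window and restarts $M$. We prove that the window shrinks to a point if the restarts never end. ∎

**Lemma 3.5.** *For $r\ge4$, one can compute from $M$ an integer $D$ and a ring machine $P_M$ with $r$ registers and integer constants, with the following property. Every 1-perturbation $P'$ of $P_M$ is $D$-bounded, and it halts if and only if $\Pi_M$ halts on certain admissible parameters. These parameters are given by a fixed surjective linear map applied to the constants of $P'$.*

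*Proof sketch.* All uses of $\alpha$ call a single instruction, and likewise for $\beta$ and for two tests. To subtract from a register, we add to all the others. The return address of a call is stored by adding a large constant to one register. It is erased exactly by applying the same instruction to the remaining registers. ∎

**Theorem 3.6 (Robust undecidability).** *Fix integers $k\ge5$ and $R\ge1$. From a counter machine $M$ one can compute a rational bigram model $p_M$ such that beam search with width $k$ is*

1. *inconsistent with respect to every model in $\mathcal N_R(p_M)$, if $M$ does not halt;*
2. *consistent with respect to almost every model in $\mathcal N_R(p_M)$, if $M$ halts.*

*Proof.* Take $P_M$ from Lemma 3.5 with $r=k-1$, and let $\kappa$ be as in Lemma 3.1. Multiply every constant by $u=2\kappa R\log2\ge\kappa R$. This rescales the run, leaves $\kappa$ unchanged, and turns the constants into logarithms of rationals.

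Every $\kappa R$-perturbation of the new machine is a rescaled 1-perturbation of $P_M$, so it is $\lceil uD\rceil$-bounded. Let $p_M$ be the model given by Lemma 3.1. For each $p'\in\mathcal N_R(p_M)$, beam search then terminates exactly when $\Pi_M$ halts on the admissible parameters determined by $p'$.

The first claim follows from Lemma 3.4(2). The parameters that are linearly dependent over $\mathbb Q$ form a countable union of hyperplanes. By Lemma 3.5 and Lemma 3.1(2), they arise only from a null set of models. The second claim thus follows from Lemma 3.4(3). ∎

In particular, no algorithm can tell whether a model drawn at random from $\mathcal N_R(p)$ makes beam search consistent with probability 0 or with probability 1, even when one of the two is promised. By Lemma 2.1, this holds under every tie-breaking rule.

**Remark 3.1.** In both theorems, $\langle\text{eos}\rangle$ does not enter the beam before the simulated machine halts. The results therefore also hold if the search stops at the first finished prefix. They are unaffected by length normalization, since all candidates at a step have the same length.

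## 4 Restoring Decidability

The constructions use several prefixes and scores of unlimited precision. We now restrict each resource. The proofs are in Appendix B.

### 4.1 Narrow Beams

Whenever one prefix keeps two children, another prefix is lost. At width 3, this leaves a single score difference that can carry unbounded information.

**Theorem 4.1.** *For $k\le3$, there is an algorithm that decides whether beam search with width $k$ is consistent with respect to a given rational bigram model, provided that no step of the search has a tie.*

### 4.2 Finite Precision

A *$b$-bit table* has entries that are integer multiples of $2^{-b}$, written in binary with $b$ fractional digits, each within $2^{-b}$ of the corresponding log-probability of some bigram model. Beam search on such a table adds the entries exactly.

**Theorem 4.2.** *For every fixed $k\ge4$, deciding whether beam search with width $k$ terminates on a given $b$-bit table is PSPACE-complete, where $b$ may vary with the input.*

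## 5 Future Directions

Our results leave two cases of the decision problem open: width 3 with ties, and width 4 without them. They lead to reachability questions for piecewise isometries in dimensions one and two, respectively.

The models in this paper are constructed, and their vocabularies are very large. We make no claim that trained models behave in the same way. It would be useful to find checkable conditions, satisfied by trained models, under which the score differences in a beam carry only bounded information. Theorem 3.6 also perturbs the model just once. Fresh noise at every step, including floating-point rounding of the running scores, is a separate question.

## 6 Conclusion

We studied whether the inconsistency identified by Welleck et al. (2020) can be detected from a model's parameters. For beam search with width at least 4 it cannot, even when the model remembers a single token. From width 5 on, this persists under almost every bounded perturbation of the constructed models. Narrow beams without ties and fixed-point scores are decidable, although the latter remain intractable. A general guarantee of termination must therefore come from restricting the model or changing the decoder.

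## A Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 3.1

**The graph.** Put $m=n+1$ and $N=rm$. We build a directed graph $G$ whose vertices will be tokens. It consists of:

- a *ring* $\rho_j\to\rho_{j+1}$, for $j\in\mathbb Z_N$;
- *entry* vertices $e_q$, with edges $\rho_q\to e_q$ for $1\le q\le n$;
- the vertex $\langle\text{bos}\rangle$, with an edge to a dead-end vertex and edges to $\rho_{1-jm}$ for $j\in\mathbb Z_r$;
- for each $q<n$, a path $e_q\to g_{q,1}\to\dots\to g_{q,\tau'}$ through new vertices, with a distinguished index $\tau$.

If $q$ is an addition, set
$$\tau=N-q-1,\qquad \tau'=2N+q'-q,$$
and add a vertex $b_q$ with edges $g_{q,\tau-1}\to b_q\to\rho_1$. If $q$ is a test with offset $d\in\{1,\dots,r-1\}$, set
$$\tau=dm+q'-q,\qquad \tau'=N+dm+q''-q,$$
and call $g_{q,\tau}$ its *probe*. In both cases $2\le\tau<\tau'$. Let $|G|$ be the number of vertices, and put $\kappa=6|G|$.

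Each vertex has a level.

| Level | Vertices |
|---|---|
| 0 | $\langle\text{bos}\rangle$, the dead end, and the path ends $g_{q,\tau'}$ |
| 1 | entries and probes |
| 2 | $\rho_0$ |
| 3 | the other ring vertices |
| 4 | all remaining vertices |

Choose an integer multiple $H$ of $\log2$ with $H>3D+2\kappa R$. Let $h(v)=H\cdot\mathrm{level}(v)$, with $a_q$ added when $v$ is the probe of $q$. Give each edge the weight $w(u,v)=h(v)-h(u)$, with two modifications:

- add $a_q$ on the edge $b_q\to\rho_1$;
- add the initial value of $x_j$ on the edge $\langle\text{bos}\rangle\to\rho_{1-jm}$.

Then $|w|\le5H$, and each $e^{w(u,v)}$ is rational.

**The model.** Choose a positive rational $\eta<e^{-12H}/(3|G|)$ and an integer $J>e^{12H}/\eta$. The vocabulary consists of the vertices of $G$, the token $\langle\text{eos}\rangle$, and $J$ filler tokens. The entries $e_q$ come last in its order. Set
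$$p(v\mid u)=\eta e^{w(u,v)}\ \text{ on edges},\qquad p(e_n\mid e_n)=p(\langle\text{eos}\rangle\mid e_n)=\tfrac13 .$$
In each row, divide the remaining mass equally among the remaining tokens. Each of these receives a positive probability of at most $1/J$.

**The machine $P'$.** Fix $p'\in\mathcal N_R(p)$. Let $\gamma$ be the mean of $\log p'$ over the ring edges, and put $w'=\log p'-\gamma$ on every edge. The weights $w$ sum to zero around the ring, so $|\gamma-\log\eta|\le R$ and $|w'-w|\le2R$.

Set $h'(\rho_0)=h(\rho_0)$. Extend $h'$ by the rule $h'(v)=h'(u)+w'(u,v)$, first around the ring and then to the vertices $e_q$, $g_{q,j}$ and $b_q$. This is well defined because $w'$ sums to zero around the ring, and each of the latter vertices has one incoming edge. Moreover, $|h'-h|\le2R|G|$. Define the constants of $P'$ by
$$
\begin{aligned}
a'_q&=w'(b_q,\rho_1)+h'(b_q)-h'(\rho_1) &&\text{for an addition},\\
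a'_q&=h'(g_{q,\tau})-h'(e_{q'}) &&\text{for a test},\\
x'_j&=w'(\langle\text{bos}\rangle,\rho_{1-jm})-h'(\rho_{1-jm}) &&\text{for an initial value}.
\end{aligned}
$$
Each is within $\kappa R$ of the corresponding constant of $P$. Hence $P'$ is $D$-bounded.

The constants are affine functions of the edge log-probabilities. This affine map is onto, because the edge $b_q\to\rho_1$, the edge into a probe, and an edge from $\langle\text{bos}\rangle$ to the ring each affect only their own constant. Every row contains a non-edge, so the edge probabilities are part of a coordinate system on the product of simplices. This proves claim 2.

**Ranking the candidates.** Consider a prefix $y$ of length $t$ that follows $G$ and ends at a vertex $v$ where $h'$ is defined. Its *value* is $s(y)-t\gamma-h'(v)$, with the score taken under $p'$. The one-token prefix $\rho_{1-jm}$ has value $x'_j$. The edge $b_q\to\rho_1$ adds $a'_q$ to the value, and every other later edge preserves it.

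Call a candidate *regular* if it follows $G$. The induction below maintains three facts until $e_n$ enters the beam:

- the scores in the beam differ by at most $5H$;
- each step has at least $k$ regular candidates;
- the values of the regular candidates at a step differ by at most $D$.

Let $s^*$ be the best score in the beam, and note that $R\le H$. A regular candidate scores at least $s^*+\log\eta-11H$. Any other candidate scores at most $s^*-\log J+H$, which is smaller. So only regular candidates are kept.

We also have $|h'(v)-H\cdot\mathrm{level}(v)|\le D+\kappa R$. By the choice of $H$, a regular candidate of higher level outranks one of lower level, and all regular candidates score within $5H$ of one another. The first fact therefore follows at each step from the other two.

**Executing an instruction.** Say that the beam *represents* a configuration $(q,i,x)$ of $P'$ if it consists of:

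- a *controller* ending at $e_q$, with value $x_i$;
- for each $d\in\mathbb Z_r$, a prefix called *register $i+d$*, ending at $\rho_{q+1-dm}$, with value $x_{i+d}$.

Each of the first two steps has exactly $k$ regular candidates, whose scores are within $5H$ of one another. After the second step, the beam represents the initial configuration.

Now suppose that the beam represents $(q,i,x)$ with $q<n$, and count steps $t=1,2,\dots$ from this moment. Call a candidate that ends at an entry an *offer*. The registers are spaced $m$ apart, so there is at most one offer per step. Register $i+d$ offers $e_j$ at step $t$ exactly when
$$t\equiv dm+j-q\pmod N. \tag{1}$$
The other regular candidates are the $r$ continuations of the registers, all of level at least 2, and the children of the controller. There are four cases.

*(a) The controller has a single child, of level 4.* Exactly $k$ candidates have level at least 2, and they are kept.

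*(b) Instruction $q$ is an addition and $t=\tau$.* The controller has two children of level 4, ending at $g_{q,\tau}$ and $b_q$. Register $i$ moves to $\rho_0$. Of the $k+1$ candidates of level at least 2, it alone has level 2, so it is discarded. The prefix ending at $b_q$ becomes register $i$. At the next step it reaches $\rho_1$, as the old register would have, with value $x_i+a'_q$.

*(c) Instruction $q$ is a test and $t=\tau$.* The registers are kept. By (1), the last place goes either to the probe or to the offer of $e_{q'}$ from register $i+d$. Equal scores favor the probe, so the offer wins exactly when $x_{i+d}-x_i>a'_q$. In that event the beam represents $(q',i+d,x)$. Otherwise the controller continues along its path.

*(d) $t=\tau'$.* The child of the controller has level 0, so it loses the last place to the offer given by (1). After an addition, this is the offer of $e_{q'}$ from the updated register $i$. After a failed test, it is the offer of $e_{q''}$ from register $i+d$.

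Thus the beam comes to represent the next configuration of $P'$. Every case has at least $k$ regular candidates. Their values are register contents from just before or just after the instruction, and these differ by at most $D$. This completes the induction.

**Halting.** If $P'$ never halts, then neither $e_n$ nor $\langle\text{eos}\rangle$ ever enters the beam.

If $P'$ halts, a prefix ending at $e_n$ enters the beam, with score at least $s^*-5H$. Its extensions by $e_n$ and by $\langle\text{eos}\rangle$ score at least $s^*-6H-\log3$. Every other candidate scores at most $s^*+\log\eta+6H$, which is smaller. Both extensions are therefore kept, and the one ending at $e_n$ is now the best unfinished prefix. The same argument applies at each later step, so the search terminates within $k$ steps. This proves claim 1. ∎

### A.2 Proof of Lemma 3.4

**The program.** We use two subroutines.

- $\mathrm{step}(j,\pm)$ adds $\pm\alpha$ to $z_j$, then subtracts $\beta$ while $z_j\ge0$, then adds $\beta$ while $z_j<0$. It replaces $z_j$ by $(z_j\pm\alpha)\bmod\beta\in[0,\beta)$.
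- $\mathrm{seek}(j)$ runs $\mathrm{step}(j,+)$ at least once, and repeats it until $z_j\le\delta$.

The program $\Pi_M$ repeats the following round.

1. Run $\mathrm{seek}(1)$ and $\mathrm{seek}(2)$.
2. Simulate $M$ from its start. Increment or decrement counter $j$ by $\mathrm{step}(j,\pm)$, and declare it zero when $z_j\le\delta$. If $z_j\le\delta$ holds directly after an increment of counter $j$, abandon the simulation and go to phase 3. If the simulation reaches the halt instruction, halt.
3. Run $\mathrm{seek}(1)$ and $\mathrm{seek}(2)$.
4. While the conditions $z_1>\delta$ and $z_2>\delta$ have the same truth value, add $\alpha$ to $\delta$ if they are true, and subtract $\beta$ from $\delta$ if they are false.

If phase 4 ends, it replaces $\delta$ by a value $\delta^{\rm new}$ with
$$\min(z_1,z_2)\le\delta^{\rm new}<\max(z_1,z_2)\le\delta. \tag{2}$$

**Claim 1.** A variable is increased only when it is at most 10, and decreased only when it is nonnegative. Each change has size at most 10.

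**Claim 2.** During phase 2 we have $z_j=(z_j^0+n_j\alpha)\bmod\beta$, where $n_j$ is the simulated counter and $z_j^0\le\delta$ is the value after phase 1. Each positive value of $n_j$ was first reached by an increment, at which point $z_j>\delta$ was checked. So every zero test is correct until the simulation is abandoned.

**Claim 3.** Linear independence implies that $\alpha/\beta$ is irrational, that $z_j$ is never zero, and that $z_1$ never equals $z_2$. By (2), $\delta>0$ at the start of every round. Every call of $\mathrm{seek}$ ends, since forward orbits of an irrational rotation are dense.

In phase 4, the difference $\delta-z_1$ starts nonnegative and enters $[-\beta,\alpha)$. From then on it is rotated by $\alpha$ modulo $\alpha+\beta$. This rotation is also irrational, so $\delta$ eventually falls between $z_1$ and $z_2$, and the phase ends.

Suppose that $M$ halts and $\Pi_M$ does not. Every simulation is then abandoned, and there are infinitely many rounds. Let $\delta_t$ be the value of $\delta$ at the start of round $t$. By (2), it decreases to a limit $\delta_\infty\ge0$. Write $\|x\|$ for the distance from $x$ to $\beta\mathbb Z$.

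Suppose first that $\delta_\infty>0$. By density and compactness, there is an $L$ such that every point of the circle $[0,\beta)$ visits $[0,\delta_\infty]$ after between 1 and $L$ rotations by $\alpha$. Each $\mathrm{seek}$ then takes at most $L$ steps, and each simulated counter stays at most $L$. Hence, in each round, each $z_j$ advances by a net amount $\nu\alpha$ modulo $\beta$ with $1\le\nu\le3L$.

By (2), at the end of round $t$ the larger of $z_1,z_2$ lies in $(\delta_{t+1},\delta_t]$. The same variable is the larger one in two of the rounds $t,t+1,t+2$. Therefore
$$0<\min_{1\le\nu\le6L}\|\nu\alpha\|\le\delta_t-\delta_{t+3}.$$
The right side tends to zero, which is a contradiction.

So $\delta_\infty=0$. Let $T\ge1$ bound the counters in the halting run of $M$. Abandoning round $t$ requires $\|\nu\alpha\|\le\delta_t$ for some $1\le\nu\le T$. This fails for large $t$, which is again a contradiction. ∎

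### A.3 Proof of Lemma 3.5

**Four shared instructions.** The machine has two additions with constants $\alpha$ and $\beta$, a test $A_1$ with offset $1$ and constant $c_1$, and a test $A_2$ with offset $-2$ and constant $c_2$. In $P_M$ these four constants equal 3, and all registers start at 0. From now on the symbols denote their values in the perturbation $P'$.

Let $\bar x_j$ be the initial value of register $j$ plus the shared additions made to it so far. The indices $-1,0,1,2$ are distinct, because $r\ge4$. Define
$$z_1=\bar x_2-\bar x_0+c_2,\qquad z_2=\bar x_{-1}-\bar x_0+c_1,\qquad \delta=\bar x_1-\bar x_0+c_1+c_2 .$$
When applied to $\bar x$, the two tests give all four branches of a window program.

| Test | Pointer | Condition | Meaning |
|---|---|---|---|
| $A_2$ | $2$ | $\bar x_0-\bar x_2>c_2$ | $z_1<0$ |
| $A_1$ | $-1$ | $\bar x_0-\bar x_{-1}>c_1$ | $z_2<0$ |
| $A_1$ | $1$ | $\bar x_2-\bar x_1>c_1$ | $z_1>\delta$ |
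| $A_2$ | $1$ | $\bar x_{-1}-\bar x_1>c_2$ | $z_2>\delta$ |

To add $\alpha$ or $\beta$ to $z_1$, $z_2$ or $\delta$, add it to register $2$, $-1$ or $1$, respectively. To subtract it, add it to each of the other $r-1$ registers.

Initially $\alpha,\beta\in[2,4]$, $z_1,z_2\in[0,6]$ and $\delta\in[2,10]$. These parameters are admissible, and the linear map that produces them from the constants is onto. By Lemma 3.4(1), $|\bar x_j-\bar x_0|\le18$ between operations of $\Pi_M$. Allowing for a partly completed subtraction, we have at all times
$$|\bar x_j-\bar x_l|\le40. \tag{3}$$

We can thus rewrite $\Pi_M$ as a list of *lines* $\ell=1,\dots,S$. Each line either halts or calls one shared instruction at a specified register. In the latter case, the line and the outcome of the call determine the next line. By taking three copies of each line, we may color the lines by $\mathbb Z_3$ so that the color increases by one at every transition. For each line $\ell$, choose a register $\mu(\ell)$ that its call does not involve.

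It remains to remember the current line during a call.

**Marks.** For each line $\ell$, introduce one addition $\mathrm{mark}(\ell)$, whose constant in $P_M$ is $100\cdot3^\ell$. There are no other additions. The numbers of times that $\mathrm{mark}(\ell)$ has been applied to the different registers will differ by at most one. We say that a register *carries* $\ell$ if its number exceeds the minimum. At most two lines will be carried at any time.

Up to a shift common to all registers, $x_j$ equals $\bar x_j$ plus the perturbed constants of the marks that register $j$ carries. By (3),
$$\Bigl|x_{i+d}-x_i-100\sum_\ell3^\ell\epsilon_\ell(d)\Bigr|\le42, \tag{4}$$
where $\epsilon_\ell(d)=\mathbf 1[i+d\text{ carries }\ell]-\mathbf 1[i\text{ carries }\ell]$.

A *read* is a finite decision tree of new tests. For each $d\ne0$, it compares $x_{i+d}-x_i$ with all thresholds $100\nu+50$, for integers $|\nu|\le3^{S+1}$, and it moves the pointer back after each comparison. Each threshold is perturbed by at most 1. By (4), the leaf that is reached determines the integers $\sum_\ell3^\ell\epsilon_\ell(d)$.

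Balanced ternary expansions are unique, so the leaf determines every $\epsilon_\ell(d)$. No line is carried by all registers. The leaf therefore determines which registers carry which lines, relative to the pointer.

**Control.** The machine starts by applying $\mathrm{mark}(\ell)$ at register $\mu(\ell)$, where $\ell$ is the first line. Every mark instruction is followed by a read, after which the machine acts as follows.

- *One line $\ell$ is carried.* It is then carried only by $\mu(\ell)$, which reveals the absolute position of the pointer. If $\ell$ is a halting line, halt. Otherwise, move to the register specified by $\ell$ and go to its shared instruction.
- *Two lines are carried.* Their colors identify the earlier one, $\ell$. Move to a register that does not carry $\ell$, and go to $\mathrm{mark}(\ell)$.

Each exit of each shared instruction leads to its own copy of the read. This copy recovers $\ell$ and the pointer, while the exit records the outcome. The machine thus knows the next line $\ell'$. It moves to $\mu(\ell')$ and goes to $\mathrm{mark}(\ell')$. Leaves that match none of these situations are never reached and may be connected arbitrarily.

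To check the simulation, suppose that only $\ell$ is carried, and only by $\mu(\ell)$. The registers involved in the call carry nothing, so a shared test sees exactly the difference of their values $\bar x$. After the call, $\ell'$ is placed on $\mu(\ell')$. Then $\mathrm{mark}(\ell)$ is applied once to each register other than $\mu(\ell)$. Its constant has now been added equally often to every register, whatever its perturbed value may be. So only $\ell'$ is carried, and only by $\mu(\ell')$.

By induction, $P'$ executes the lines of $\Pi_M$ faithfully. The bound (4) and the list of constants give a computable $D$. ∎

## B Proofs for Section 4

We need a finiteness property of piecewise isometries of the line. Arguments of this kind are standard for systems of isometries (Gaboriau et al., 1994) and interval translation maps (Boshernitzan and Kornfeld, 1995). We prove the form that we use. Let $\Lambda$ be the $\mathbb Q$-span of the logarithms of the primes.

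**Lemma B.1.** *Let $X$ be a finite disjoint union of compact intervals, and let $\Omega\subset X$ be a finite union of disjoint open intervals, called pieces. Suppose that all endpoints lie in $\Lambda$, and that $T:\Omega\to X$ has the form $x\mapsto\pm x+\lambda$, with $\lambda\in\Lambda$, on each piece. If a point has an infinite orbit inside $\Omega$, then there is a finite union $W$ of nondegenerate closed intervals with endpoints in $\Lambda$ such that:*

- *$W\setminus\Omega$ is finite;*
- *$T(W\cap\Omega)\subset W$;*
- *$W$ contains all but finitely many points of the orbit.*

*Proof.* Let $\Sigma$ be the set of endpoints of $X$ and of the pieces, and put $Z=X\setminus(\Omega\cup\Sigma)$. Let $U$ be the set of points whose orbit reaches $Z$, possibly at time zero. Then $U$ is open and disjoint from $\Sigma$, and the time needed to reach $Z$ is locally constant on $U$.

Call a component of $U$ *special* if it has an endpoint in $\Sigma$. There are finitely many special components, and they include the components of $Z$.

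If a component $K$ is not special, its closure lies inside one piece. Its endpoints are not in $U$, so neither are their images. Hence $T(K)$ is a component of $U$ of the same length. Since the points of $K$ reach $Z$, iterating leads to a special component. The lengths of the components of $U$ are therefore bounded below, and there are finitely many components.

It follows that the time to reach $Z$ is bounded on $U$. Thus $U$ is a finite union of iterated preimages of $Z$, and its endpoints lie in $\Lambda$. Let $W$ be $X\setminus U$ with its finitely many isolated points removed. Then $W\setminus\Omega\subset\Sigma$. The map $T$ is a local isometry that sends $\Omega\setminus U$ into $X\setminus U$, so $T(W\cap\Omega)\subset W$. Finally, the given orbit avoids $U$. ∎

### B.1 Proof of Theorem 4.1

**The algorithm.** The sign of an element of $\Lambda$ can be computed by comparing two integers. By Fourier–Motzkin elimination, first-order statements about $(\mathbb R,+,<)$ with constants in $\Lambda$ are therefore decidable.

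A *trap* is a set of states, defined by a formula of this kind for each tuple of tokens, with two properties. None of its states contains $\langle\text{eos}\rangle$, and every step without a tie from one of its states leads to another of its states. Whether given formulas define a trap is decidable.

We run beam search and enumerate traps in parallel. We answer "consistent" if the search terminates, and "inconsistent" if one of its states is found to lie in a trap. Both answers are correct when the run has no tie. It remains to show that a nonterminating run enters a trap.

**Reduction to one variable.** Discard an initial part of the run, so that $\langle\text{eos}\rangle$ no longer appears. If a state repeats, the resulting cycle is a finite trap. Assume therefore that no state repeats.

Call a step *branching* if some prefix has at least two kept children. In a nonbranching step, each prefix keeps exactly its best child. After $|V|$ consecutive such steps, the tuple of last tokens moves periodically, with period at most $|V|^k$. Over one period, each score changes by an amount from a fixed finite set. If these amounts are equal, the state repeats. If they are not, the bound $B$ of Lemma 2.1 is violated after boundedly many periods. So branching steps occur with bounded gaps, which rules out $k=1$.

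Every late beam consequently contains two prefixes that separated boundedly many steps earlier. Their score difference lies in a fixed finite subset of $\Lambda$. For $k=2$ this leaves finitely many states, contrary to our assumption. For $k=3$, the late states lie on finitely many segments of the form
$$\{(v_1,0),\ (v_2,c),\ (v_3,x)\},\qquad x\in[-B,B],$$
with $c\in\Lambda$ and no $v_j$ equal to $\langle\text{eos}\rangle$. Let $X$ be the disjoint union of these parameter intervals. Each state is represented by finitely many points of $X$.

**The interval map.** Cut $X$ at finitely many points of $\Lambda$, so that the ranking of the candidates is constant on each remaining open interval. Let $\Omega$ be the union of those intervals that represent infinitely many states of the run.

On such an interval, each kept candidate has a score that is either constant or equal to $x$ plus a constant. For infinitely many $x$, the next state lies on one fixed segment, under one fixed ordering of the three kept candidates. Write their scores in this order as $f_1,f_2,f_3$. The equation $f_2-f_1=c$ of that segment holds for infinitely many $x$, and hence identically. By Lemma 2.1, $|f_3-f_1|\le B$. So the whole interval is mapped into that segment, by $T=f_3-f_1$. This function is not constant, because states do not repeat. It is therefore of the form $\pm x+\lambda$ with $\lambda\in\Lambda$.

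From some time on, every representative of every state of the run lies in $\Omega$. Such a representative has an infinite $T$-orbit inside $\Omega$. Let $W$ be given by Lemma B.1, and let $I$ be the compact set of states that $W$ represents. The run enters $I$, and steps from $W\cap\Omega$ stay in $I$.

Each remaining point of $W$ is a limit of points of $W\cap\Omega$. At a state whose step has no tie, the next state depends continuously on the scores, and its tokens are locally constant. Indeed, either there is a positive gap between kept and discarded candidates, or all candidates at the boundary score have the same last token. So a step without a tie from any of the remaining points also stays in $I$. Hence $I$ is a trap. ∎

### B.2 Proof of Theorem 4.2

**Membership.** As in Lemma 2.1, the score differences in a beam are bounded by the range of the table. They are also multiples of $2^{-b}$. A state and the number of finished prefixes thus fit in polynomial space. It suffices to simulate the search for as many steps as there are such configurations, using a binary counter.

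**Hardness.** Acceptance of an input by a deterministic linear bounded automaton is PSPACE-complete (Garey and Johnson, 1979). Suppose that the tape has $t$ cells over an alphabet of size $A$. Regard the tape as cyclic, and encode it as a base-$A$ integer $z_1=x_1-x_0<A^t$ whose leading digit is the scanned cell. Use $z_2=x_2-x_0$ as scratch space.

A ring machine can rewrite the scanned cell and move one cell to the right as follows.

1. Read the leading digit by comparing $z_1$ with multiples of $A^{t-1}$, and subtract its contribution.
2. Transfer $z_1$ to $z_2$, one unit at a time.
3. Transfer it back, adding $A$ to $z_1$ for each unit removed from $z_2$.
4. Add the digit to be written.

A move to the left consists of $t-1$ moves to the right, of which only the first changes a digit. The machine halts on acceptance and otherwise runs forever. It has polynomially many instructions, it has integer constants, and it is $A^t$-bounded.

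Take the least $b$ with $2^b\ge A^t$, and divide all constants by $2^b$, so that the machine is 1-bounded. Apply the construction of Appendix A.1 with $R=0$, $D=1$ and $H=4$. Choose $\log\eta$ to be an integer, with $1/\eta$ and $J$ both $O(|G|)$. The resulting model need not be rational, but rationality played no part in the correctness of the simulation.

The vocabulary has polynomial size, and the log-probabilities on edges are exact multiples of $2^{-b}$. All other entries can be approximated by such multiples, to within $2^{-b}$, in polynomial time. The estimates in Appendix A.1 allow an error of up to $H$ in those entries. Beam search on the resulting table therefore terminates exactly when the automaton accepts. ∎
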